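# Erasing Natural Identifiers Without Finding Them: The Price of Evading Post-hoc Privacy and Data Audits

Claude

*Autonomous unpublished manuscript*

## Abstract

Audits based on natural identifiers (NIDs) compare random strings in a training corpus with fresh strings from the same generator. Their resistance to an evasive model provider rests on the difficulty of finding and filtering every identifier format. We show that the provider does not need to find them. For every loss, model class, and agnostic training algorithm, **a single preprocessing map erases the identifiers of all formats at once**. It turns $n$ records into $N$ synthetic records, on which the unchanged algorithm has at most about the sum of its excess risks at these two sample sizes. An audit whose format has a $b$-bit description then has advantage $O(\sqrt{bN/n})$, even with white-box access and regardless of model size. A similar limit holds for every sound dataset inference method with $b$ bits of side information. Conversely, on an explicit task, a rank audit detects every accurate trainer unless the trainer uses $\Omega(b/\log n)$ times the data needed for learning. The worst-case statistical price of evasion is therefore the description length of the format, up to a logarithm. Our eraser is inefficient, which is unavoidable if one-way functions exist.

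## 1 Introduction

Audits of large language models (LLMs) ask whether a model was trained with differential privacy (DP), or whether it was trained on a given dataset. Both kinds need non-members distributed exactly like the members, and these are rarely available after training. Rossi et al. (2026) obtain them from *natural identifiers* (NIDs), such as hashes and wallet addresses. Since the generator of an NID is known, the auditor can draw *generated identifiers* (GIDs) and test whether the model prefers the original.

Such audits matter most when the provider would like to avoid them. A provider who knows the format can replace each NID by a GID before training, at no cost. Rossi et al. argue that auditors nevertheless have a "structural advantage": formats are numerous, new ones keep appearing, and the auditor needs only a few that the filter missed. Carlini et al. (2019, Section 9.2) likewise cite unknown formats as a reason that sanitization fails. This leaves a basic question open. *What does it cost to remove the influence of identifiers whose format one does not know?*

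The general tools for hiding training data are DP and related stability notions. They protect whole records, and their cost grows with the dimension of the task. **Our main finding is that the cost of erasing identifiers is governed instead by the number of bits needed to describe their format.** The provider needs no knowledge of which formats occur in the data.

We make the following contributions:

1. We construct one eraser for all formats. With $O(b)$ times more data, it defeats every audit based on a $b$-bit format. Without extra data, it limits the total leakage of that format's identifiers to about $O(b)$ records' worth of information (Theorem 1).
2. We extend the limit to every sound dataset inference method with bounded side information (Theorem 2).
3. We give an explicit NID audit showing that these bounds on detection are tight up to logarithmic factors (Theorem 3).
4. We show that against polynomial-time providers, a short format can impose a cost proportional to the full dimension, assuming one-way functions (Corollary 2).

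## 2 Background

**Auditing DP.** DP (Dwork et al., 2006) bounds by $\varepsilon$ the effect of one record on the log-probability of any output. Steinke et al. (2023) lower-bound $\varepsilon$ from one training run with randomized canaries. Rossi et al. (2026) replace the canaries with NIDs ranked against GIDs. Any positive lower bound rejects the hypothesis $\varepsilon=0$, so it suffices for us to defeat that test.

**Dataset Inference (DI).** DI tests whether a suspect set was used in training (Maini et al., 2024). Zhang et al. (2024) explain that it provides evidence only if its false positive rate is controlled, and that ranking random strings gives such control. Ertan et al. (2026) and Hu et al. (2026) study evasive providers against existing audits. Training on synthetic text is not sufficient by itself, because canaries can remain detectable in it (Meeus et al., 2025).

**Stability and Tracing.** Perfect generalization asks that the model be nearly independent of the sample, given the data distribution (Cummings et al., 2016; Bun et al., 2023). This corresponds to the extreme format in which the whole record is the identifier. Fingerprinting and replicability lower bounds show that such protection has a dimension-dependent cost (Bun et al., 2014; Dwork et al., 2015; Hopkins et al., 2024). Brown et al. (2021) show that accuracy can even force the memorization of irrelevant bits.

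**Auditors with Limited Knowledge.** The closest work is that of Haghifam et al. (2025), who bound the number of reference samples needed to attack particular Gaussian mean estimators. Levi and Dagan (2026) observe that a mean estimator can be immunized against one publicly known distribution. Our upper bounds cover arbitrary agnostic learning tasks and knowledge that is hidden from the provider.

**Borrowed Techniques.** Posterior predictive synthetic data goes back to Rubin (1993). Bounding cumulative prediction error by description length is due to Solomonoff (1978), and averaging over the sample size is standard in density estimation (Yang and Barron, 1999). Our lower bound follows the fingerprinting and score-attack method (Dwork et al., 2015; Cai et al., 2023). The new step is to turn the prediction bound into near-invariance under the resampling of all identifiers, and then to remove the prior.

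## 3 Erasing Natural Identifiers

We first describe the obstacle and the idea that avoids it, and then fix the notation.

### 3.1 Why Filtering Is Not Enough

A provider cannot resample under every conceivable format, since most formats are wrong and would overwrite useful content. Nor can it generally test which formats are right: a uniform 128-bit string and a string drawn from a hidden set of size $2^{100}$ look the same in any realistic corpus. Formats may also overlap, so that resampling under one changes what another treats as an identifier.

### 3.2 Erasing by Prediction

Consider a Bayesian predictor of the next record. If it is told the true format, it ignores the identifiers exactly, because their likelihood is the same under every remaining hypothesis.

Being told a $b$-bit format can improve its *total* log-loss over the corpus by only $O(b)$. At a typical position, the uninformed predictor is therefore within $O(b/n)$ of the informed one in KL divergence. Hence it barely changes when *all* identifiers are resampled together, although it never locates them. We train on independent samples from this predictor. A minimax argument then makes the guarantee hold for every data distribution.

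### 3.3 Formalizing Formats and Audits

**Learning.** Let $\mathcal X$ be a finite set of records, $\mathcal H$ a finite set of models, and $\ell:\mathcal H\times\mathcal X\to\mathbb R$ any loss. Write
$$L_P(h)=\mathbb E_{X\sim P}\,\ell(h,X),\qquad e_P(h)=L_P(h)-\min_{h'\in\mathcal H}L_P(h').$$
Let $\mathcal P$ be a convex family of distributions on $\mathcal X$, for example all distributions. The training algorithm $A$ is a randomized map from datasets to $\mathcal H$. We assume that on $N$ independent records from any $P\in\mathcal P$, its expected excess risk is at most $r(N)>0$. The corpus is $D=(X_1,\dots,X_n)\sim P^n$.

**Formats.** A *format* $g$ consists of a map $\kappa_g$ that sends a record to its *context*, and a generator $\pi_g(\cdot\mid z)$, which is a distribution on the records with context $z$. We say that $P$ *carries* $g$ if
$$P(x)=P\big(\kappa_g(X)=\kappa_g(x)\big)\,\pi_g\big(x\mid\kappa_g(x)\big)\quad\text{for all }x. \tag{1}$$
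For MD5 identifiers, $\kappa_g$ blanks out the hash and $\pi_g$ fills in uniform hexadecimal digits. One format may cover several identifier types.

Let $\mathcal G$ be a countable set of formats with description lengths $|g|\ge1$ satisfying $\sum_g2^{-|g|}\le1$. For instance, $\mathcal G$ may contain every format expressible in a prefix-free programming language. We include the trivial format $\kappa_g(x)=x$, which every $P$ carries.

Given $g$, let $C=(\kappa_g(X_i))_{i\le n}$ be the contexts. Let $D'$ be the corpus obtained by independently redrawing every record from the generator given its context. Thus $D'$ replaces all NIDs by GIDs.

**Audits.** A *$g$-audit of level $\alpha$* flags a model $h$ with probability $\phi(D,h)$, where
$$\mathbb E[\phi(D,h)\mid C]\le\alpha\quad\text{for every fixed }h.$$
It has *suspect set* $S\subseteq[n]$ if it depends on $D$ only through $C$ and $D_S$. Its *advantage* against a trained model is $\eta=\max\{\Pr[\text{flag}]-\alpha,0\}$.

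This includes the rank test of Rossi et al. for $\varepsilon=0$ and every DI test calibrated by resampling identifiers. We allow $\phi$ to use the model weights, the provider's algorithm, the distribution $P$, and unlimited computation. Information is measured in nats.

## 4 Evading Audits with Natural Identifiers

The following eraser depends on $\mathcal P$, $\mathcal G$, and the learning problem, but not on $P$ or $g$. All proofs are in Appendix A.

**Theorem 1.** *Fix $n\ge2$, $N\ge1$, and $\gamma\in(0,1/2]$. Put $n_0=\lfloor(1-\gamma)n\rfloor$ and $\Lambda=2+\ln(n|\mathcal X|)$. There is a randomized map $M:\mathcal X^n\to\mathcal X^N$, invariant under permutations of its input, with the following property. For every $P\in\mathcal P$ and every $g\in\mathcal G$ carried by $P$, the synthetic corpus $Y=M(D)$ satisfies*
$$\mathbb E\,e_P(A(Y))\le(1+\gamma)\big(r(n_0)+r(N)\big), \tag{a}$$
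$$\mathrm{TV}\big((D,Y),(D',Y)\big)^2\le\frac{12\,|g|\,N}{\gamma^2n}, \tag{b}$$
$$I(D;Y\mid C)\le\frac{18\,|g|\,\Lambda N}{\gamma^2n}. \tag{c}$$

Part (b) says that, even given the synthetic corpus, the real NIDs cannot be told apart from a full set of GIDs. Part (c) bounds the information about all identifiers together. The quantity $\Lambda$ is essentially the length of one record and its index.

**Corollary 1.** *For the model $A(M(D))$, the following hold.*

1. *Every $g$-audit has $\eta^2\le12|g|N/(\gamma^2n)$.*
2. *Any collection of $g$-audits with disjoint suspect sets, which may be chosen from the contexts, has $\sum_l\eta_l^2\le9|g|\Lambda N/(\gamma^2n)$.*
3. *Every $g$-audit whose suspect set has size $m$ and is chosen independently of the corpus and the training has*
$$\eta^2\le\frac{18\Lambda}{\gamma^2}\cdot\frac{|g|\,m\,N}{n^2}.$$

**Evasion with Extra Data.** Suppose $r$ is nonincreasing, and take $\gamma=1/2$ and $n\ge48bN/\eta^2$ with $\eta\le1\le b$. The excess risk is at most $3r(N)$, and every audit with $|g|\le b$ has advantage at most $\eta$. The overhead $n/N$ depends on neither the model class nor the record length.

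**Evasion without Extra Data.** Suppose $r$ is a power law. Take $\gamma$ to be a small constant and $N$ a large constant multiple of $n$. For large $n$, the bound (a) is then within any prescribed factor above one of $r(n)$. The total identifier leakage is $O(|g|\Lambda)$, even if every record contains an identifier. A random suspect set needs $\Omega(n/(|g|\Lambda))$ records to achieve constant advantage.

**Erasure Does Not Give DP.** Theorem 1 offers no protection to the contexts, and it applies where DP is impossible. For threshold classifiers, $r(N)=O(N^{-1/2})$ on every ordered domain. A corpus size independent of the domain therefore suffices to learn and to pass all $b$-bit audits. In contrast, the sample complexity of private threshold learning is unbounded as the domain grows (Alon et al., 2019).

## 5 Dataset Inference against an Evasive Provider

**Arbitrary Side Information.** An auditor may hold other knowledge, such as held-out records or a small reference model. We represent it by advice $W\in\{0,1\}^b$, drawn independently of the corpus from a distribution $\omega$ that may be tailored to $P$.

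A *DI method* is a function $\phi(w,D,h)\in[0,1]$, defined for corpora of each size $\nu\le n$. It is *$\alpha$-sound at $(P,\omega)$* if $\mathbb E\,\phi(W,X_{\le\nu},h)\le\alpha$ for every $\nu\le n$ and every fixed $h$. The provider chooses how many records to collect, and the auditor sees all of them. Let
$$u(\nu)=\sup_{P\in\mathcal P}\mathbb E\max_h\big|L_P(h)-L_{\widehat P_\nu}(h)\big|,$$
where $\widehat P_\nu$ is the empirical distribution of $\nu$ records.

**Theorem 2.** *Fix a DI method with $b$ bits of advice, a level $\alpha$, and $n,N\ge1$. There is a provider that collects a random number of records between $n/2$ and $n$ and satisfies both of the following.*

1. *For every $P\in\mathcal P$, its expected excess risk is at most $2r(N)+8u(\lceil n/2\rceil)$.*
2. *At every $(P,\omega)$ with $P\in\mathcal P$ where the method is $\alpha$-sound, it is flagged with probability at most*
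$$2\alpha+2\sqrt{(b+1)N/n}.$$

This provider knows the DI method but not its advice. To reliably catch a provider that has $n/N$ times the data it needs, a sound method must hold $\Omega(n/N)$ bits of private knowledge.

**An Audit That Matches the Bounds.** We next show that, in the worst case, a format provides nearly this much power. Let $q$ be a power of two with $n+2\le q\le2n+4$. Define the sets of angles
$$\Theta=\{2\pi a/q:0\le a<q\},\qquad \Xi=\Theta+\pi/q.$$
A record is a pair $(j,x)\in[d]\times\Xi$, and a model $h\in\Theta^d$ predicts an angle for each $j$. The loss is
$$\ell(h,(j,x))=\tfrac12\big(1-\cos(x-h_j)\big).$$
Empirical risk minimization has excess risk at most $\sqrt{d/N}$ on every distribution (Appendix A.4).

For $\theta\in\Theta^d$ and $0<\Delta\le1/2$, let
$$P_\theta(j,x)=\frac{1+\Delta\cos(x-\theta_j)}{dq}.$$
Split $[d]$ into blocks of size $k$, where $k$ divides $d$. For a block $B$, the format $g_{B,\theta}$ treats a record with $j\in B$ as a uniform choice between $(j,x)$ and its reflection $(j,2\theta_j-x)$. Other records contain no identifier. Thus $P_\theta$ carries $g_{B,\theta}$, and each identifier is one fair bit. Describing $B$ and $(\theta_j)_{j\in B}$ takes $O(k\log n+\log d)$ bits.

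The audit scores a suspect set by
$$Z_S=\sum_{i\in S:\,j_i\in B}\sin(h_{j_i}-\theta_{j_i})\,s(x_i-\theta_{j_i}),\qquad s(v)=\frac{\Delta\sin v}{1+\Delta\cos v}. \tag{2}$$
It also scores $c-1$ copies of the suspect set with independent GIDs, and flags the model if the real score is strictly the largest. By exchangeability, its level is $1/c$.

**Theorem 3.** *There is an absolute constant $K_0$ with the following property. Let $0<\rho\le1/800$, $\Delta=400\rho$, $c\ge2$, $m\le n$, and $k\ge K_0$. Suppose that*
$$\frac{k\,m\,d}{\rho^2n^2}\ge K_0\ln c.$$
*Consider any trainer that uses $n$ records and has expected excess risk at most $\rho$ on every $P_\theta$. Draw $\theta$, $B$, and a suspect set of size $m$ independently and uniformly, without revealing them to the trainer. Then the audit flags its model with probability at least $0.9$.*

**The Detection Threshold.** Let $N\le n/2$ and $\rho=3\sqrt{d/N}\le1/800$. Theorem 1 with $\gamma=1/2$ attains this accuracy. Here $\Lambda=O(\log n)$, and the formats have length $b=\Theta(k\log n)$. For fixed $c$, the outcome is decided by a single quantity:

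| Regime | Outcome |
|---|---|
| $bmN/n^2\ll1/\log n$ | One accurate provider makes the advantage of every $b$-bit NID audit small. |
| $bmN/n^2\gg\log n$ | One explicit NID audit detects every accurate provider. |

For $m=n$, an overhead $n/N=O(b)$ suffices for evasion and $\Omega(b/\log n)$ is necessary. The same lower bound applies in the setting of Theorem 2. It holds even when $k\ll d$, so that the format reveals only a small part of what is to be learned.

Taking $k=d$ shows that a defense against formats of *every* length needs overhead $\Omega(d)$. Theorem 1 replaces $d$ by $b$, which no approach through perfect generalization can do.

**Efficient Providers.** A pseudorandom generator lets a short format behave like a long one.

**Corollary 2.** *Assume one-way functions secure against polynomial-size circuits. Let $d,n,m,c,1/\rho$ be polynomially bounded in $b$ and satisfy the conditions of Theorem 3 with $k=d$. There is an efficiently samplable distribution of $\theta$ whose formats have length $b+1$, such that the audit flags every polynomial-time trainer meeting the accuracy condition of Theorem 3 with probability at least $0.9-o(1)$.*

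Efficient evasion therefore needs overhead $\Omega(d)$ on this task, where $d$ may be any polynomial in $b$. Unrestricted evasion needs only $O(b)$.

## 6 Discussion and Conclusions

We have quantified the advantage that an unknown identifier format gives an auditor. Against a provider with unlimited computation, a $b$-bit format can force a factor of about $b$ in training data, and no more. Against an efficient provider, it can force a factor as large as the dimension of the task.

A positive result from a valid NID audit remains sound evidence. A negative result cannot clear a provider, even if the auditor kept the format secret. Claims that a short format resists evasion must rest on limits to the provider's data or computation.

## 7 Ethics Statement

Erasure can protect secrets such as access tokens, but it can also conceal unauthorized training. Our general construction is not a practical evasion tool. Its purpose is to clarify what auditors and courts can infer from an audit.

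## A Further Theory and Proofs

### A.1 Standard Tools

We use Pinsker's inequality $\mathrm{TV}^2\le\mathrm{KL}/2$. We also use the squared Hellinger distance $H^2(Q,R)=\sum_x(\sqrt{Q(x)}-\sqrt{R(x)})^2$, which is at most $\mathrm{KL}(R\|Q)$ and at most $\|Q-R\|_1$. The next two lemmas are known.

**Lemma 1** (a form of the minimax theorem; Sion, 1958). *Let $(F_z)$ be a family of continuous convex functions on a compact convex subset of a Euclidean space. Suppose that for every finitely supported distribution $\Pi$ on the indices, some point $M$ has $\mathbb E_{z\sim\Pi}F_z(M)\le v$. Then some point $M$ has $F_z(M)\le v$ for all $z$.*

*Proof:* For finitely many indices, this is the convex–concave minimax theorem. Hence the compact sets $\{F_z\le v\}$ have the finite intersection property. $\square$

**Lemma 2** (see Birgé and Massart, 1998). *If $Q\le\beta R$ pointwise, then $\mathrm{KL}(Q\|R)\le(2+\ln\beta)H^2(Q,R)$.*

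*Proof:* It suffices to prove
$$2t^2\ln t-t^2+1\le\big(2+2\max\{\ln t,0\}\big)(t-1)^2$$
and average over $R$ with $t=\sqrt{Q/R}$.

For $t\ge1$, the claim reads $2(2t-1)\ln t\le(3t-1)(t-1)$. It follows from $\ln t\le(t-1)/\sqrt t$ and
$$(3t-1)\sqrt t-2(2t-1)=(\sqrt t-1)^2(3\sqrt t+2)\ge0.$$
For $0<t\le1$, it reads $2t^2\ln t\le(3t-1)(t-1)$. It follows from $\ln t\le2(t-1)/(t+1)$ and $4t^2\ge(3t-1)(t+1)$. The case $t=0$ holds by continuity. $\square$

### A.2 Proofs of Theorem 1 and Corollary 1

Fix a finitely supported prior $\Pi$ on pairs $(P,g)$ such that $P\in\mathcal P$ carries $g$. Draw $(P,G)\sim\Pi$, and then draw $X_1,\dots,X_{n+1}$ independently from $P$. Define the uninformed and informed predictors
$$Q_j=\mathbb E[P\mid X_{\le j}],\qquad R_j=\mathbb E[P\mid X_{\le j},G].$$
These are the conditional laws of $X_{j+1}$. By convexity, $Q_j\in\mathcal P$. On inputs of probability zero, define $Q_j$ arbitrarily.

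Let $J$ be uniform on $\{n_0,\dots,n\}$, independently of everything else. The map $M_\Pi$ outputs $Y\sim Q_J^N$.

**Lemma 3.** *Given $G=g$, the predictor $R_j$ depends on $X_{\le j}$ only through the contexts.*

*Proof:* The posterior weight of $P$ is proportional to $\Pi(P,g)\prod_{i\le j}P(X_i)$. Substitute (1). The factor $\prod_i\pi_g(X_i\mid\kappa_g(X_i))$ is almost surely positive and does not depend on $P$, so it cancels on normalization. $\square$

**Lemma 4.** $\displaystyle\mathbb E\left[\frac{\mathrm{KL}(R_J\|Q_J)}{|G|}\right]\le\frac2{\gamma n}.$

*Proof:* Let $w_g=\Pr[G=g]$. Let $\mu$ be the law of $X_{\le n+1}$ and $\mu_g$ its law given $G=g$. Since $\mu\ge w_g\mu_g$, the chain rule gives
$$\sum_{j=0}^n\mathbb E\big[\mathrm{KL}(R_j\|Q_j)\mid G=g\big]=\mathrm{KL}(\mu_g\|\mu)\le\ln\frac1{w_g}.$$
The inequality $w\ln(y/w)\le y/e$, with $y=2^{-|g|}$, yields
$$\sum_g\frac{w_g}{|g|}\ln\frac1{w_g}\le\sum_g\left(w_g\ln2+\frac{2^{-|g|}}{e\,|g|}\right)\le2.$$
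Finally, $J$ is uniform on at least $\gamma n$ indices. $\square$

*Proof of Theorem 1:* For a map $M$ and a pair $(P,g)$, let $\mathcal E$, $\tau^2$, and $\iota$ denote the left sides of (a), (b), and (c). We first bound their prior averages for $M_\Pi$. Write
$$\delta_{P,g}=\mathbb E[\mathrm{KL}(R_J\|Q_J)\mid P,G=g].$$

*Step 1: accuracy.* Let $h_0=A(X_{\le n_0})$, computed with fresh coins, and let $\mathcal F=\sigma(J,X_{\le J})$. Given $\mathcal F$, both $h_0$ and $A(Y)$ are independent of $P$, and $\mathbb E[P\mid\mathcal F]=Q_J$. Since $L_P$ is linear in $P$,
$$\mathbb E\big[L_P(A(Y))-L_P(h_0)\mid\mathcal F\big]=\mathbb E\big[L_{Q_J}(A(Y))-L_{Q_J}(h_0)\mid\mathcal F\big].$$
The right side is at most $r(N)$, because $h_0\in\mathcal H$ and $Y$ consists of $N$ independent draws from $Q_J\in\mathcal P$. Also $\mathbb E\,e_P(h_0)\le r(n_0)$. Hence
$$\mathbb E_\Pi\,\mathcal E\le\bar r:=r(n_0)+r(N). \tag{3}$$

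*Step 2: total variation.* Fix $(P,g)$ in the support of $\Pi$, and draw $\widetilde Y\sim R_J^N$. By Pinsker's inequality,
$$\mathrm{TV}\big((D,D',Y),(D,D',\widetilde Y)\big)\le\sqrt{N\delta_{P,g}/2}.$$
By Lemma 3, $\widetilde Y$ is independent of $(D,D')$ given $C$. Therefore $(D,\widetilde Y)$ and $(D',\widetilde Y)$ have the same law. The triangle inequality gives $\tau^2\le2N\delta_{P,g}$, and Lemma 4 gives
$$\mathbb E_\Pi\frac{\tau^2}{|G|}\le\frac{4N}{\gamma n}. \tag{4}$$

*Step 3: mutual information.* Let $\overline R_J=(1-1/n)R_J+U/n$, where $U$ is uniform on $\mathcal X$. Then $Q_J\le n|\mathcal X|\,\overline R_J$, and
$$H^2(Q_J,\overline R_J)\le2H^2(Q_J,R_J)+2H^2(R_J,\overline R_J)\le2\,\mathrm{KL}(R_J\|Q_J)+4/n.$$
For fixed $(P,g)$, the distribution $\overline R_J$ is a function of $(C,J)$. Mutual information is at most the average divergence to any such reference distribution. With Lemma 2, this gives
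$$\iota\le I(D;Y\mid C,J)\le N\,\mathbb E\,\mathrm{KL}(Q_J\|\overline R_J)\le N\Lambda\big(2\delta_{P,g}+4/n\big).$$
By Lemma 4 and $\gamma\le1/2$,
$$\mathbb E_\Pi\frac{\iota}{|G|}\le\frac{6\Lambda N}{\gamma n}. \tag{5}$$

*Step 4: removing the prior.* Randomized maps $\mathcal X^n\to\mathcal X^N$ form a compact convex set. Define
$$F_{P,g}(M)=\frac{\mathcal E}{\bar r}+\frac\gamma2\cdot\frac{\gamma n\,\tau^2}{4|g|N}+\frac\gamma2\cdot\frac{\gamma n\,\iota}{6|g|\Lambda N}.$$
The function $\mathcal E$ is linear in $M$. The function $\tau$ is a norm of a linear function of $M$. Mutual information is convex in the channel for a fixed input law, so $\iota$ is convex too. Thus $F_{P,g}$ is convex, and it is continuous because all alphabets are finite.

By (3)–(5), every prior satisfies $\mathbb E_\Pi F_{P,G}(M_\Pi)\le1+\gamma$. Lemma 1 provides one map $M$ with $F_{P,g}(M)\le1+\gamma$ for all pairs.

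Permuting the input does not change $F_{P,g}$. By convexity, we may average $M$ over all input permutations. The three terms of $F_{P,g}$ are nonnegative, so each is at most $1+\gamma\le3/2$. This gives (a), (b), and (c). $\square$

*Proof of Corollary 1:* Given $C$, the corpus $D'$ is independent of $Y$. Hence $\mathbb E\,\phi(D',A(Y))\le\alpha$, and part 1 follows from (b).

For part 2, compare the law of $(C,D_{S_l},Y)$ with the law that makes $D_{S_l}$ and $Y$ independent given $C$. Under the latter, audit $l$ flags with probability at most its level. Pinsker's inequality gives $\eta_l^2\le I(D_{S_l};Y\mid C)/2$. Given $C$, the subsets $D_{S_l}$ are independent, so
$$\sum_lI(D_{S_l};Y\mid C)\le I(D;Y\mid C).$$
Now apply (c).

For part 3, first fix the suspect set. By permutation invariance, relabeling the audit gives $\lfloor n/m\rfloor\ge n/(2m)$ audits with disjoint suspect sets and equal advantages. Apply part 2. A random suspect set is handled by averaging. $\square$

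### A.3 Proof of Theorem 2

Add an advice symbol $\bot$ with $\phi(\bot,\cdot,\cdot)=0$, so that every $P\in\mathcal P$ belongs to a sound pair. Fix a finitely supported prior on sound pairs $(P,\omega)$. Draw a pair, then $W\sim\omega$ and independent records $X_1,X_2,\dots\sim P$.

Let $K=\lfloor\lfloor n/2\rfloor/N\rfloor+1$, so that $K\ge n/(2N)$. Put $n_j=\lceil n/2\rceil+jN$ for $0\le j<K$. The provider for this prior proceeds as follows:

1. It chooses $\nu$ uniformly among the $n_j$ and collects $D=X_{\le\nu}$.
2. It draws $P'$ from the posterior of $P$ given $D$.
3. It draws $Y\sim(P')^N$ and releases $A(Y)$.

*Detection.* Let $Y^*=(X_{\nu+1},\dots,X_{\nu+N})$. The $K$ possible batches are consecutive, so the chain rule gives
$$I(W;Y^*\mid D,\nu)\le\frac{\ln(2^b+1)}K\le\frac{2(b+1)N}n.$$
Given $(D,\nu)$, the sample $Y$ has the same law as $Y^*$ and is independent of $W$. The displayed information is thus the KL divergence of the law of $(W,\nu,D,Y^*)$ from that of $(W,\nu,D,Y)$. Their total variation distance is at most $\xi=\sqrt{(b+1)N/n}$.

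Given $(P,\omega,\nu)$, the model $A(Y^*)$ is independent of $(W,D)$, so soundness bounds its flagging probability by $\alpha$. The provider is therefore flagged with prior-average probability at most $\alpha+\xi$.

*Accuracy.* Write $\|P-P'\|_{\mathcal H}=\max_h|L_P(h)-L_{P'}(h)|$. The pairs $(P,D)$ and $(P',D)$ have the same law. Comparing both distributions with the empirical distribution of the first $\lceil n/2\rceil$ records gives $\mathbb E\|P-P'\|_{\mathcal H}\le2u(\lceil n/2\rceil)$. Since $e_P\le e_{P'}+2\|P-P'\|_{\mathcal H}$, the prior-average excess risk is at most
$$\bar r=r(N)+4u(\lceil n/2\rceil).$$

*Removing the prior.* A provider is a nonnegative array $M(\nu,h\mid D)$ such that $\sum_hM(\nu,h\mid D)=p_\nu$ for all $D\in\mathcal X^\nu$, where $(p_\nu)$ is a probability vector on the allowed sizes. These arrays form a compact convex set, on which excess risk and flagging probability are linear. Apply Lemma 1 with $v=2$ and
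$$F_{P,\omega}=\frac{\text{expected excess risk}}{\bar r}+\frac{\Pr[\text{flag}]}{\alpha+\xi}.$$
Both terms are nonnegative, so each is at most $2$. $\square$

### A.4 Proofs of Theorem 3 and Corollary 2

We first check the learning rate. For any $P$, put $v_j=\mathbb E[\mathbf 1\{j_1=j\}(\cos x_1,\sin x_1)]$, and let $\widehat v_j$ be its empirical version on $N$ records. Then
$$\mathbb E\max_h|L_P(h)-L_{\widehat P_N}(h)|\le\frac12\sum_j\mathbb E\|v_j-\widehat v_j\|_2\le\frac12\sum_j\sqrt{\frac{P(j_1=j)}N}\le\frac12\sqrt{\frac dN}.$$
Empirical risk minimization therefore has excess risk at most $\sqrt{d/N}$.

Summing over $x\in\Xi$ also gives
$$e_{P_\theta}(h)=\frac\Delta{4d}\sum_{j=1}^d\big(1-\cos(h_j-\theta_j)\big). \tag{6}$$

*Proof of Theorem 3:* Let $h$ be the trained model. Let $a_i$ be the contribution of record $i$ to (2), with $a_i=0$ if $j_i\notin B$. Define
$$Z=\sum_{i=1}^na_i,\qquad \sigma^2=\frac{4\Delta^2n}d,\qquad \lambda=\frac{mk}{n\sigma^2}=\frac{kmd}{640000\,\rho^2n^2}.$$
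The function $s$ is odd and satisfies $|s|\le2\Delta$. In particular, $\mathbb E\sum_ia_i^2\le k\sigma^2$.

*Step 1: a fingerprinting identity.* Given $(D,h,B)$, the coordinates $\theta_j$ are independent. The posterior of $\theta_j$ on $\Theta$ is proportional to
$$p_j(\vartheta)=\prod_{i:\,j_i=j}\big(1+\Delta\cos(x_i-\vartheta)\big).$$
The function $\sin(h_j-\vartheta)p_j(\vartheta)$ is a trigonometric polynomial of degree at most $n+1<q$. Its derivative has no constant term and hence sums to zero over $\Theta$. Put
$$U_j=\frac{p_j'(\theta_j)}{p_j(\theta_j)}=\sum_{i:\,j_i=j}s(x_i-\theta_j),\qquad V_j=\sin(h_j-\theta_j)\,U_j-\cos(h_j-\theta_j).$$
The vanishing sum says that $\mathbb E[V_j\mid D,h,B]=0$. The $V_j$ are also conditionally independent.

By Cauchy–Schwarz, $V_j^2\le U_j^2+1$. Given $\theta$, the variable $U_j$ is a sum of $n$ independent centered terms, each with second moment at most $4\Delta^2/d$. Therefore
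$$\mathbb E\Big(\sum_{j\in B}V_j\Big)^2\le k(\sigma^2+1). \tag{7}$$

*Step 2: the score of the whole corpus.* We have
$$Z=\sum_{j\in B}\cos(h_j-\theta_j)+\sum_{j\in B}V_j.$$
The block $B$ is independent of $(\theta,h)$. By (6), the expectation of $\sum_{j\in B}(1-\cos(h_j-\theta_j))$ is at most $4k\rho/\Delta$. By Markov's inequality, this sum exceeds $k/4$ with probability at most $16\rho/\Delta=0.04$.

By (7) and $\lambda\le k/\sigma^2$, the event $|\sum_{j\in B}V_j|>k/4$ has probability at most $16/\lambda+16/k$. Outside these two events, $Z\ge k/2$.

*Step 3: the score of the suspect set.* Condition on everything except $S$. Then $Z_S$ has mean $mZ/n$ and variance at most $(m/n)\sum_ia_i^2$. With $t=mk/(4n)$, Chebyshev's inequality gives
$$\Pr\big[|Z_S-mZ/n|>t\big]\le\frac{mk\sigma^2}{nt^2}=\frac{16}\lambda.$$
Outside this event and those of Step 2, $Z_S\ge t$.

*Step 4: the scores of the GIDs.* Reflection changes the sign of $a_i$. Each resampled score is thus $\sum_{i\in S}\zeta_ia_i$ with independent fair signs $\zeta_i$. By Markov's inequality, $\sum_{i\in S}a_i^2\le100mk\sigma^2/n$ with probability at least $0.99$. On this event, Hoeffding's inequality shows that a resampled score reaches $t/2$ with probability at most $e^{-\lambda/12800}$.

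The real score therefore exceeds all resampled scores by at least $t/2$, except with probability at most
$$0.05+\frac{16}k+\frac{32}\lambda+c\,e^{-\lambda/12800}.$$
This is at most $0.1$ when $K_0$ is large enough. $\square$

The proof also covers a provider that chooses a random corpus size $\nu\le n$ in advance and is audited on all its records, as in Theorem 2. Condition on $\nu$ and take $m=\nu$. A smaller $\nu$ only increases $\lambda$. The only error term involving accuracy is linear in the excess risk, so it can be averaged over $\nu$.

*Proof of Corollary 2:* One-way functions give pseudorandom generators of any polynomial stretch (Håstad et al., 1999). Generate the $d\log_2q$ bits of $\theta$ from a uniform $b$-bit seed. Since $B=[d]$, the seed determines the format. One further bit distinguishes it from the trivial format.

Given $\theta$, sampling the corpus, running the trainer, and running the audit take polynomial time, up to negligible sampling error. The margin $t/2\ge1/(8n)$ in the preceding proof allows the scores to be computed with polynomial precision. Rounding preserves exchangeability and hence the level of the audit.

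For uniform $\theta$, the flagging probability is at least $0.9-o(1)$ by Theorem 3. A non-negligible decrease for pseudorandom $\theta$ would distinguish the generator from uniform. $\square$

## B Limitations

Our records are independent and identically distributed. A format must be exact for the source and recognizable from the record itself. Injected canaries that only their owner can tell apart from other records fall outside this model. An audit that combines several formats must be charged for their joint description.

Utility is measured by the training algorithm's worst-case excess risk over a convex family, which can be much larger than its excess risk on a particular corpus. The lower bound uses a constructed task with one-bit identifiers, and it does not show that familiar hashes are hard to filter. For small suspect sets, our upper bound contains the record length $\Lambda$. We do not know whether this factor is necessary for long records.
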